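# A sharp exponent for exact semidefinite relaxation of Gaussian diagonal QCQPs under an angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer and Ye proved that a random diagonal quadratically constrained quadratic program (QCQP) in $n$ variables has an exact Shor relaxation with high probability. They require that the number $m$ of constraints be fixed and that each variable's vectors of quadratic and linear coefficients be at least an angle $\theta$ from orthogonal. We let $m$ grow. In their Gaussian accept–reject model, with the right-hand side and the radius of the ball constraint independent of the coefficients, we prove exactness (given strict feasibility) for $m\le n^\beta$ whenever
$$\beta<\gamma(\theta):=\frac{1+\sin^2\theta}{3-\sin^2\theta}.$$
The exponent is best possible: for $m=\lfloor n^\beta\rfloor$ with $\gamma(\theta)<\beta<1$, a zero right-hand side and an explicit radius give an inexact relaxation with high probability.

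**Keywords:** quadratically constrained quadratic programming, semidefinite relaxation, random instances.

## 1 Introduction

Consider the nonconvex problem
$$\min\{x^TA_0x+2a_0^Tx:\ x^TA_ix+2a_i^Tx\le b_i\ (i=1,\dots,m),\ \ x^Tx\le\rho^2\},\tag{1}$$
where $x\in\mathbb R^n$ and every $A_i$ is diagonal. Put $p:=m+1$, and collect the coefficients of the $j$th variable in the vectors $f_j:=([A_i]_{jj})_{i=0}^m$ and $d_j:=(a_{ij})_{i=0}^m$ of $\mathbb R^p$. Their entries are written $f_{ij}$ and $d_{ij}$.

The Shor relaxation replaces $xx^T$ by a matrix $X\succeq xx^T$, of which only the diagonal matters. With $z_j:=(X_j,x_j)$, it reads
$$\min\Big\{w_0(z):\ w_i(z)\le b_i\ (i=1,\dots,m),\ \ \sum_jX_j\le\rho^2,\ \ z\in P\Big\},\tag{2}$$
where
$$w(z):=\sum_j(X_jf_j+2x_jd_j),\qquad P:=\{z:X_j\ge x_j^2\ \ \forall j\}.$$
Call an index $j$ *loose* if $X_j>x_j^2$, and call $z$ *tight* if no index is loose. The lifted matrix $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$ has rank one exactly when $z$ is tight. Let $r^*$ be the least rank of an optimal lifted matrix.

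### 1.1 Exactness conditions

Burer and Ye [4] gave a linear-programming condition for $r^*=1$, which Wang and Kılınç-Karzan [16] and Locatelli [13] extended. The paper [4] also claimed exactness for random instances with polynomially many constraints. That claim was withdrawn in [5] and replaced by a theorem for fixed $m$. It states that $\operatorname{Prob}(r^*=1)\to1$ when the $f_j$ have independent uniform directions and the *angle condition*
$$|f_j\cdot d_j|\ge\sin\theta\,\|f_j\|\|d_j\|,\qquad d_j\ne0,\tag{3}$$
holds. As a concrete model, [5] proposes Gaussian data with accept–reject sampling of $d_j$.

Wang and Kılınç-Karzan [17] treat non-diagonal random and semi-random QCQPs, again for fixed $m$. Chen [6] proves exactness of a doubly nonnegative relaxation for random quadratic programs over the simplex. Shapley–Folkman arguments, recently sharpened by Dey and Xu [8], bound the duality gap of separable problems without showing that it is zero. We know of no published exactness result for the model of [5] with polynomially growing $m$.

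### 1.2 Exactness with many random constraints

Fix $\theta\in(0,\pi/2)$. We consider two models, in both of which the pairs $(f_j,d_j)$ are independent and $f_j$ is standard Gaussian.

- In the *accept–reject model* of [5], a standard Gaussian $d_j$ is redrawn until (3) holds.
- In the more general *isotropic model*, $(f_j,d_j)$ satisfies (3) and has the same law as $(Uf_j,Ud_j)$ for every orthogonal $U$. The lengths $\|d_j\|$ are unrestricted.

Let $\mathcal F$ be the event that (2) is strictly feasible and has an optimal solution that is not tight. If $b\ge0$ and $m\le n$, strict feasibility holds almost surely, because some small $x$ has $a_i^Tx<0$ for all $i\ge1$. In that case $\operatorname{Prob}(r^*=1)\ge1-\operatorname{Prob}(\mathcal F)$.

**Theorem 1.** *Consider the accept–reject model, and let $\gamma(\theta):=(1+\sin^2\theta)/(3-\sin^2\theta)$.*

*(a) If $\beta<\gamma(\theta)$ and $1\le m\le n^\beta$, then $\operatorname{Prob}(\mathcal F)\to0$ as $n\to\infty$, uniformly over all deterministic $b\in\mathbb R^m$ and $\rho>0$.*

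*(b) If $\gamma(\theta)<\beta<1$, choose $\alpha$ in the nonempty interval $\big(1-\beta,\ \tfrac12(1+\beta)\cos^2\theta\big)$. For $m=\lfloor n^\beta\rfloor$, $b=0$ and $\rho^2=n/(2\alpha\log n)$, we have $\operatorname{Prob}(r^*=1)\to0$.*

For example, $\gamma(\pi/4)=3/5$ and $\gamma(\pi/3)=7/9$, while $\gamma(\theta)\to1$ as $\theta\to\pi/2$.

**Theorem 2.** *In the isotropic model, fix $\beta<1$ and let $1\le m\le n^\beta$. For all deterministic $b$ and $\rho>0$,*
$$\operatorname{Prob}(\mathcal F)\le Cn\Big(\frac{m\log^{3/2}n}{n}\Big)^{\sec^2\theta}+\frac Cn,$$
*where $C$ depends only on $\theta$ and $\beta$. This tends to zero if $\beta<\sin^2\theta$.*

By conditioning, Theorems 1(a) and 2 extend to random $b,\rho$ independent of the coefficients. The fixed-$m$ statement of [5] imposes neither this independence nor isotropy of the linear terms. Two closing remarks show that neither hypothesis can simply be dropped when $m$ is a power of $n$.

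Section 2 proves Theorem 2 by the familiar leave-one-out method. Section 3 gains a further factor $\sqrt{m/n}$ through an area-formula computation of Kac–Rice type (see [2]). Section 4 proves Theorem 1(b) by resampling a single coefficient.

### 1.3 Conventions and basic setup

Throughout, $m\le n^\beta$ with $\beta<1$ fixed, and $n$ is large. Positive constants $c,C$ depend only on $\theta$ and the fixed exponents. "With high probability" (w.h.p.) means with probability tending to one. A bar deletes the $0$th coordinate of a vector. We write $\phi,\Phi$ for the standard normal density and distribution function.

In the accept–reject model, $(f_j,d_j)$ is a standard Gaussian pair conditioned on (3), and both marginals are standard Gaussian. We use the standard cap estimate: for independent uniform directions in $\mathbb R^k$ and $t$ in a compact subset of $(0,1)$,
$$\operatorname{Prob}(|\cos\angle|\ge t)\asymp k^{-1/2}(1-t^2)^{k/2}.\tag{4}$$

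The Lagrangian of (2) is $y\cdot w(z)-\bar y\cdot b+\mu(\sum_kX_k-\rho^2)$, with $y_0=1$. If $z$ minimizes it over $P$, then the numbers $s_k:=f_k\cdot y+\mu$ satisfy
$$s_k\ge0,\qquad s_kx_k=-d_k\cdot y,\qquad s_k(X_k-x_k^2)=0.\tag{5}$$
A loose index $j$ therefore has $s_j=d_j\cdot y=0$, which is the obstruction identified in [4].

## 2 Removing One Variable

Fix $j$ and write $(f,d):=(f_j,d_j)$. For a closed convex set $Y\subseteq\{y:y_0=1\}$, define
$$G(y,\mu):=\bar y\cdot b+\mu\rho^2+\sum_{k\ne j}\frac{(d_k\cdot y)^2}{f_k\cdot y+\mu}$$
for $\mu\ge0$ and $y$ a positive multiple of a point of $Y$. A term $0/0$ means $0$, and any other term with nonpositive denominator means $+\infty$. The function $G$ is convex, lower semicontinuous and positively homogeneous.

The infimum of the Lagrangian over the variables $z_k$, $k\neq j$, with $z_j=0$ is $-G$. Hence, at a saddle point on $P\times(Y\times\mathbb R_+)$ with $z_j=(X,x)$,
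$$(y,\mu)\ \text{ minimizes }\ G(y,\mu)-X(f\cdot y+\mu)-2x\,d\cdot y\ \text{ over }Y\times\mathbb R_+.\tag{6}$$

The *normalization* of $(y,\mu)$ is $N=(\nu,\kappa):=(y,\mu)/\|y\|$. For two normalized points $N,N'$, put $v:=\kappa\nu'-\kappa'\nu$, so that
$$\|v\|^2=(\kappa-\kappa')^2+\kappa\kappa'\|\nu-\nu'\|^2.$$
Define $\kappa_0$ by $\Phi(-\kappa_0)=C_0p\log n/n$, where $C_0$ is a large absolute constant. Then
$$\kappa_0\asymp\sqrt{\log n},\qquad e^{-\kappa_0^2/2}\le Cm\log^{3/2}n/n.\tag{7}$$

Part (i) of the next lemma is a version of Gluskin's inradius estimate [10]. Part (ii) uses the small-ball method [12].

**Lemma 1.** *There is an event $\mathcal G_j$ of probability $1-O(n^{-2})$ on which the following hold for all $Y,b,\rho$. It depends only on the pairs $k\ne j$ and is invariant under a common orthogonal transformation of them.*

*(i) The set $\operatorname{conv}\{f_k:k\ne j\}$ contains the ball of radius $\kappa_0$ about $0$. In particular, $\kappa\ge\kappa_0$ wherever $G$ is finite.*

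*(ii) In the accept–reject model, let $\ell$ be linear. Suppose $G-\ell$ attains its minimum $t$ over $Y\times\mathbb R_+$ at a point with normalization $N$. Then every normalized $N'$ with $G(N')<\infty$ satisfies*
$$G(N')-\ell(N')-t\nu_0'\ \ge\ \frac{cn\|v\|^2}{\kappa^2\kappa'}.\tag{8}$$
*In particular, the minimizer is unique.*

*Proof.* (i) By the $\epsilon$-net theorem [3], $C\epsilon^{-1}(V\log(1/\epsilon)+\log(1/\delta))$ independent samples meet every set of probability at least $\epsilon$ in a class of VC dimension $V$, with probability at least $1-\delta$. Apply this to the halfspaces $\{u:u\cdot\nu\le-\kappa_0\}$, $\|\nu\|=1$, with $\delta=n^{-2}$.

(ii) Write $s_k=f_k\cdot\nu+\kappa$ and $s_k'=f_k\cdot\nu'+\kappa'$, and put
$$Q_k:=s_k\,d_k\cdot\nu'-s_k'\,d_k\cdot\nu=\big[(f_k\cdot\nu)(d_k\cdot\nu')-(f_k\cdot\nu')(d_k\cdot\nu)\big]+d_k\cdot v.$$
For fixed $N,N'$, the event $\{|f_k\cdot\nu|\le3,\ |f_k\cdot\nu'|\le3,\ |d_k\cdot v|\ge\|v\|/2\}$ has probability above $0.6$. Negating $(f_k,d_k)$ preserves its law, this event and the bracket, and reverses the sign of $d_k\cdot v$. Hence, with probability at least $0.3$,
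$$|f_k\cdot\nu|\le3,\qquad|f_k\cdot\nu'|\le3,\qquad Q_k^2\ge\|v\|^2/4.\tag{9}$$

These are boundedly many polynomial inequalities of bounded degree in $2p+2$ parameters, so they define a class of VC dimension $O(p)$ [11]. Since $p\log n=o(n)$, the Vapnik–Chervonenkis inequality [15] makes all empirical frequencies accurate to within $0.01$, with probability $1-e^{-cn}$. Thus, for all $N,N'$ at once, at least $n/4$ indices $k\ne j$ satisfy (9).

The convex function $G-\ell-ty_0$ is nonnegative and vanishes at $N$. Its value at $N'$ is therefore at least the total amount by which the terms of $G$ with indices in (9) exceed their linearizations at $N$. For such an index, $s_k\in[\kappa/2,2\kappa]$ and $s_k'\in[\kappa'/2,2\kappa']$, and the excess equals
$$\frac{Q_k^2}{s_k^2s_k'}\ge\frac{\|v\|^2}{32\kappa^2\kappa'}.\qquad\square$$

**Lemma 2.** *In the isotropic model, let $u$ be a function of $d$ and the other pairs, with $u\perp d$ and $\|u\|\le1$. For $t>0$,*
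$$\operatorname{Prob}(f\cdot u\le-t)\le\exp(-t^2\sec^2\theta/2).$$
*In the accept–reject model this also holds conditionally on $d$.*

*Proof.* The projection of $f$ onto $d^\perp$ has uniform direction and length at most $\cos\theta\|f\|$. So $|f\cdot u|\le\cos\theta\|f\||U|$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^m$, independent of $(\|f\|,d)$. Write $\|f\|^2\sim\chi_m^2+\chi_1^2$ and note that $\chi_m^2U^2\sim\chi_1^2$. Then $\|f\|^2U^2$ is stochastically dominated by $\chi_2^2$, whose tail at $s$ is $e^{-s/2}$. In the accept–reject model, $\|f\|$ is independent of $d$. $\square$

Until the end of Section 3, take $Y=\{1\}\times[0,\Omega]^m$. Let $\mathcal L_j$ be the event that some saddle point on $P\times(Y\times\mathbb R_+)$ has $j$ loose. On $\mathcal F$, problem (2) has a Lagrange multiplier, so $\bigcup_j\mathcal L_j$ occurs for all large $\Omega$. By Fatou's lemma,
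$$\operatorname{Prob}(\mathcal F)\le\sup_\Omega\sum_j\operatorname{Prob}(\mathcal L_j\cap\mathcal G_j)+O(1/n).\tag{10}$$
None of the bounds below depends on $\Omega$, $b$ or $\rho$.

*Proof of Theorem 2.* Let $(y',\mu')$ be the least-norm minimizer of $G$ over $\{y\in Y,\ d\cdot y=0,\ \mu\ge0\}$, when this set is nonempty. It does not depend on $f$. On $\mathcal L_j$, the saddle point $(y,\mu)$ belongs to this set, and (6) gives
$$G(y',\mu')\le G(y,\mu)\le G(y',\mu')-X(f\cdot y'+\mu').$$
As $X>0$, on $\mathcal G_j$ we get $f\cdot y'\le-\mu'\le-\kappa_0\|y'\|$. Now apply Lemma 2, (7) and (10). $\square$

## 3 Exactness Below the Threshold

From now on we use the accept–reject model. In this section we condition on the pairs $k\ne j$ and assume $\mathcal G_j$. For $h\in\mathbb R^p$, consider
$$t(h):=\min\{G(y,\mu):\ y\in Y,\ \mu\ge0,\ h\cdot y+\mu\ge0\}.\tag{11}$$
The minimum is attained, because $Y$ is compact and $G$ is coercive in $\mu$. The last constraint holds strictly for large $\mu$, so it has a multiplier $X\ge0$. By Lemma 1, the minimizer $(y(h),\mu(h))$ is unique. Let $N(h)=(\nu(h),\kappa(h))$ be its normalization.

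Write $N^\circ=(\nu^\circ,\kappa^\circ):=N(0)$ and $H:=\{h:h\cdot\nu^\circ+\kappa^\circ<0\}$. Outside $H$ we have $N(h)=N^\circ$. In $H$ we have $X>0$ and $h\cdot\nu(h)+\kappa(h)=0$.

Raising $\mu$ by $\epsilon$ raises $G$ by at most $\epsilon\rho^2$, so $t$ is upper semicontinuous. Lower semicontinuity of $G$ and uniqueness then make $N$ continuous. The map $N$ is also semialgebraic, and hence $C^1$ outside a closed semialgebraic set of lower dimension [9]. Call points outside that set *regular*.

**Lemma 3.** *Let $h\in H$ be regular, let $X$ be a multiplier at $h$, and put $M(u):=u\cdot D\nu(h)u$. For $u\perp\nu(h)$,*
$$0\le M(u)\le C\kappa^3X\|u\|^2/n,\qquad M(h+\kappa\nu)\le C\kappa^3X/n.\tag{12}$$
*The trace of $M$ on $\nu^\perp$ is $\operatorname{div}\nu$. Moreover, if $g_\sigma$ is the density of $N(0,\sigma^2I_p)$, then*
$$\int(\operatorname{div}\nu)\,g_\sigma\le\sigma^{-1}e^{-\kappa_0^2/(2\sigma^2)}.\tag{13}$$

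*Proof.* Let $h'=h+\epsilon u\in H$ and $N'=N(h')$. The minimizer at $h$ is feasible at $h'$, so $t(h')\le t(h)$. By (8),
$$\frac{cn\|v\|^2}{\kappa^2\kappa'}\le(t(h')-t(h))\nu_0'-X(h\cdot\nu'+\kappa')\le\epsilon X\,u\cdot(\nu'-\nu).$$
Divide by $\epsilon^2$ and let $\epsilon\to0$. With dots denoting derivatives along $u$,
$$cn\kappa^{-3}(\dot\kappa^2+\|\dot\nu\|^2)\le XM(u).$$
Since $M(u)\le\|u\|\|\dot\nu\|$, the first part of (12) follows. The vector $u=h+\kappa\nu$ is orthogonal to $\nu$, and differentiating $h\cdot\nu+\kappa=0$ along it gives $M(u)=h\cdot\dot\nu=-\dot\kappa$. This proves the second part. The trace claim holds because $\nu^TD\nu=0$.

On lines parallel to the axes, each component of $\nu$ is continuous, bounded, and piecewise $C^1$ and monotone, with a uniformly bounded number of pieces [9]. So we may integrate by parts:
$$\int(\operatorname{div}\nu)g_\sigma=\sigma^{-2}\int_Hh\cdot(\nu(h)-\nu^\circ)\,g_\sigma\le\sigma^{-2}\int(-h\cdot\nu^\circ-\kappa_0)_+\,g_\sigma.$$
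The last expression is at most the right side of (13). $\square$

**Proposition 1.** *Fix $\delta>0$ and a small $\eta>0$. If $m\ge n^\delta$ and $n$ is large, then*
$$\operatorname{Prob}(\mathcal L_j\cap\mathcal G_j)\le n^{O(\eta)}(m/n)^{\sec^2\theta+1/2}+O(n^{-2}).$$

*Proof.* Let $T$ be the event that $\|f\|^2/p$ and $\|d\|^2/p$ lie in $[1-\eta,1+\eta]$ and that $|\cos\angle(f,d)|\le\sin\theta+\eta$. By (4) and chi-square concentration, $T$ fails with probability exponentially small in $p$.

Suppose $T$ holds and $j$ is loose, with $z_j=(X,x)$. Put $\tau:=2x/X$ and $h:=f+\tau d$. By (5) and (6), the saddle point solves (11) at $h$ with multiplier $X$, and
$$d\cdot\nu(h)=0,\qquad X\tau^2<4.\tag{14}$$
We may assume $h\in H$, since $d\cdot\nu^\circ=0$ is a null event.

*Case 1: $X\le4/\eta^2$.* Except with probability $O(n^{-2})$, both $|f\cdot\nu^\circ|$ and $|d\cdot\nu^\circ|$ are at most $\log n$. Apply (8) with $N=N(h)$ and $N'=N^\circ$. Since $t(0)\le t(h)$,
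$$cn\|\nu-\nu^\circ\|^2/\kappa\le-X(h\cdot\nu^\circ+\kappa^\circ)\le C_\eta\log n.$$
Thus $\kappa=-f\cdot\nu\le\log n+C_\eta\sqrt{\kappa m\log n/n}$, which forces $\kappa\le2\log n$. With $\epsilon:=C_\eta\sqrt{m/n}\,\log n$, we obtain
$$|d\cdot\nu^\circ|\le\epsilon,\qquad f\cdot\nu^\circ\le-\kappa_0+\epsilon.$$
The projection $u$ of $\nu^\circ$ onto $d^\perp$ then has $f\cdot u\le-\kappa_0+1$. By the conditional form of Lemma 2, this case has probability at most $\epsilon\exp(-(\kappa_0-1)^2\sec^2\theta/2)$. By (7), this is within the claimed bound.

*Case 2: $X>4/\eta^2$, so that $|\tau|<\eta$.* Let $H_\tau$ be the set of regular $h\in H$ having a multiplier $X$ with $X\tau^2\le4$. By (14), the pair $(f,d)$ is a value of the semialgebraic map
$$(\tau,h,\bar d)\mapsto(h-\tau d,\ d),\qquad d:=(-\bar d\cdot\bar y(h),\ \bar d),$$
from $\mathbb R^{2p}$ to itself. The image of the points with nonregular $h$ has lower dimension and is null.

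Row operations reduce the Jacobian determinant, up to sign, to that of $(\dot\tau,\dot h)\mapsto(\dot h-\dot\tau d,\ d\cdot Dy\,\dot h)$. Its absolute value is $|d\cdot Dy\,d|=\|y\|M(d)$. Also, $\|y\|\,\mathrm d\bar d$ is surface measure on $\nu^\perp$. Let $\pi_T$ be the density of $(f,d)$ multiplied by the indicator of $T$. The area formula bounds the probability of Case 2 by
$$\int_{-\eta}^{\eta}\int_{H_\tau}\int_{\nu(h)^\perp}M(d)\,W(d)\ \mathrm dd\,\mathrm dh\,\mathrm d\tau,\qquad W(d):=\pi_T(h-\tau d,d).\tag{15}$$
We estimate the three integrals in turn.

*The integral in $d$.* For fixed $\tau$ and $h$, the weight $W$ depends only on $a:=d\cdot h/\|h\|$ and $r:=(\|d\|^2-a^2)^{1/2}$. On its support,
$$\|h\|^2/p=1+O(\eta),\qquad a^2/p=\sin^2\theta+O(\eta),\qquad r^2/p=\cos^2\theta+O(\eta).$$
Put $\lambda:=\kappa/\|h\|$. For $d\perp\nu$ we have $a^2\le(1-\lambda^2)\|d\|^2$, so we need only consider $h$ with $1-\lambda^2\ge c$.

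If $d$ is uniform on a sphere with given $a$ and $r$, the density of $d\cdot\nu$ at zero is at most
$$\frac{C\sqrt p}{r\sqrt{1-\lambda^2}}\Big(1-\frac{a^2\lambda^2}{r^2(1-\lambda^2)}\Big)_+^{(p-4)/2}.$$
Slicing along these spheres gives
$$\int_{\nu^\perp}W\le C\pi_\tau(h)\exp\big(-(\tan^2\theta-O(\eta))\kappa^2/2\big),\qquad\pi_\tau(h):=\int_{\mathbb R^p}W.\tag{16}$$

Let $e$ be the unit vector along $h+\kappa\nu$, and note that $\|h+\kappa\nu\|^2\ge cp$. The weight $W$ is invariant under orthogonal maps fixing $h$ and $\nu$. Averaging over them replaces $M(d)$ in (15) by a quantity at most $C(pM(e)+\operatorname{div}\nu)$. On $H_\tau$, Lemma 3 gives
$$pM(e)\le C\min\Big\{\frac{\kappa^3}{n\tau^2},\ m\operatorname{div}\nu\Big\},\qquad\operatorname{div}\nu\le\frac{C\kappa^3m}{n\tau^2}.\tag{17}$$

*The integral in $h$.* The function $\pi_\tau$ is the density of $f+\tau d$ on the event $T$. Put
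$$\sigma^2:=\frac{2\|f+\tau d\|^2}{\|f\|^2+\|d\|^2},$$
which is $1+O(\eta)$ on $T$. Condition (3) is scale invariant, so $\|f\|^2+\|d\|^2\sim\chi_{2p}^2$ is independent of $\sigma$. Given $\sigma$, the vector $f+\tau d$ is thus rotation invariant, with squared length distributed as $\sigma^2\chi_{2p}^2/2$.

The ratio of the density of $\chi_{2p}^2/2$ to that of $\chi_p^2$ has maximum $(2p/\mathrm e)^{p/2}\Gamma(p/2)/\Gamma(p)$, which is bounded by Stirling's formula. So $\pi_\tau$ is at most $C$ times a mixture of densities $g_\sigma$ with $\sigma^2=1+O(\eta)$. The halfspace $H$ is at distance at least $\kappa_0$ from the origin, and $\operatorname{div}\nu\ge0$ almost everywhere. With (13), this gives
$$\int_H\pi_\tau+\int_H\pi_\tau\operatorname{div}\nu\le n^{O(\eta)}e^{-\kappa_0^2/2}.\tag{18}$$

*The integral in $\tau$.* Since $\kappa\ge\kappa_0$, the exponential in (16), even multiplied by $\kappa^3$, is at most $n^{O(\eta)}e^{-\kappa_0^2\tan^2\theta/2}$. By (16)–(18), expression (15) is at most
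$$n^{O(\eta)}e^{-\kappa_0^2\sec^2\theta/2}\int_{\mathbb R}\Big(\min\Big\{\frac1{n\tau^2},m\Big\}+\min\Big\{\frac m{n\tau^2},1\Big\}\Big)\mathrm d\tau.$$
The integral equals $8\sqrt{m/n}$, and (7) completes the proof. $\square$

*Proof of Theorem 1(a).* For $m\le n^{(\sin^2\theta)/2}$, use Theorem 2. For larger $m$, Proposition 1 and (10) give
$$\operatorname{Prob}(\mathcal F)\le n^{1-(1-\beta)(\sec^2\theta+1/2)+O(\eta)}+O(1/n).$$
The inequality $(1-\beta)(\sec^2\theta+1/2)>1$ is equivalent to $\beta<\gamma(\theta)$. Take $\eta$ small. $\square$

## 4 Inexactness Above the Threshold

Take $m,b,\rho,\alpha$ as in Theorem 1(b). For $I\subseteq\{1,\dots,m\}$, let $z^I$ solve
$$\min\Big\{w_0(z):\ w_i(z)=0\ (i\in I),\ \ \sum_kX_k\le\rho^2,\ \ z\in P\Big\}.\tag{19}$$
The solution is almost surely unique, since almost every linear function has a unique minimizer on a compact convex set. We first reduce to (19) by sign invariance, a device from the average-case analysis of the simplex method (see [1]).

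**Lemma 4.** $\operatorname{Prob}(r^*=1)\le o(1)+\max_{|I|\ge m/3}\operatorname{Prob}(z^I\text{ is tight})$.

*Proof.* Work on $\mathcal G_1$. Let $z$ be a tight optimal solution of (2), with multiplier $(y,\mu)$, and let $I$ be the support of $\bar y$. Then $z=z^I$. By (6) and Lemma 1, $(y,\mu)$ is the unique multiplier of (19). Since $\mu>0$, we have $z^I\ne0$. As $z^I$ does not depend on the constraint rows outside $I$, almost surely
$$y_i>0\quad(i\in I),\qquad w_i(z^I)<0\quad(i\notin I,\ i\ge1).$$
Negating a constraint row preserves the law of the data, the event $\mathcal G_1$ and the point $z^I$. It reverses the corresponding sign above. So at most one of the $2^m$ sign patterns satisfies these inequalities, and
$$\operatorname{Prob}(\{r^*=1\}\cap\mathcal G_1)\le2^{-m}\sum_I\operatorname{Prob}(z^I\text{ is tight}).$$
The sets with $|I|<m/3$ contribute $o(1)$. $\square$

Fix $I$ with $|I|\ge m/3$. All estimates below are uniform in $I$. Write the equations in (19) as $Bz=0$, and take $Y=\{y:y_0=1,\ y_i=0\text{ for }i\notin I\cup\{0\}\}$. Fix $\alpha_1\in(1-\beta,\alpha)$ and set
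$$\mu_0:=\sqrt{2\alpha\log n},\quad\mu_1:=\sqrt{2\alpha_1\log n},\quad S:=\{k:f_{0k}\le-\mu_1\},\quad\Lambda:=m\mu_0/n.$$
Thus $\rho^2=n/\mu_0^2$. With high probability, all $\mathcal G_j$ hold, and so do the following.

- **(E1)** $\|Bu\|\ge c\sqrt m\|u\|-C\sqrt{\log n}\|u\|_1$ for all $u$. Also $\|B\|\le C\sqrt n$, and any submatrix formed by at most $m/\log n$ columns has norm at most $C\sqrt m$.
- **(E2)** For every $y$, all but $4n/\sqrt{\log n}$ indices satisfy $|f_k\cdot y|\le(\log n)^{1/4}\|y\|$. Also $\sum_{k\in K}(d_k\cdot y)^2=(1+o(1))n\|y\|^2$, uniformly over $y$ and over sets $K$ omitting at most $5n/\sqrt{\log n}$ indices.
- **(E3)** $|f_{0k}|,|d_{0k}|\le2\sqrt{\log n}$ for all $k$, and $|S|\le n^{1-\alpha_1}$.

To verify these, write $(f_k,d_k)=U_k\Sigma_k^{1/2}$, where $U_k$ is a uniform orthonormal two-frame independent of the Gram matrix $\Sigma_k$. Multiplying $U_k$ by the square root of an independent Wishart matrix gives a standard Gaussian $p\times2$ matrix $Z_k$. Hence
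$$(f_k,d_k)=Z_kR_k,\qquad\|R_k\|,\|R_k^{-1}\|\le C\ \text{ for all }k\text{ w.h.p.}\tag{20}$$

For a standard Gaussian $k\times l$ matrix $Z$, Theorem 1 of [14] gives $\|Zu\|\ge\frac14\sqrt k\|u\|-9\sqrt{\log l}\|u\|_1$ for all $u$, with probability at least $1-Ce^{-ck}$. With (20), this proves the first claim of (E1). For $k\ge l$, all singular values of $Z$ lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [7]. This and union bounds over column sets give the rest of (E1) and (E2). Gaussian tails and Markov's inequality give (E3).

### 4.1 Freezing one variable

Fix $j$. Let $\Psi(\zeta)$ be the value of (19) when $z_j$ is frozen at $\zeta=(X,x)\in\mathbb R^2$, with the objective terms of $z_j$ and the constraint $X\ge x^2$ omitted. This convex function does not involve $f_{0j}$ or $d_{0j}$. Below, $\delta$ denotes a primed quantity minus the unprimed one.

**Lemma 5.** *With high probability, the following hold for every $j$. On the disc $\|\zeta\|\le n/m$, the function $\Psi$ is differentiable and $\nabla\Psi(0)=(\mu_0,0)+o(\mu_0)$. For $\zeta,\zeta'$ in the disc, with optimal solutions $z,z'$,*
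$$\delta\nabla\Psi\cdot\delta\zeta\ge c\Lambda\|\delta\zeta\|^2,\qquad\|\delta\nabla\Psi\|\le C\Lambda\|\delta\zeta\|,\qquad\|\delta z\|\le C\|\delta\zeta\|.\tag{21}$$

*Proof.* Let $B_j$ consist of the two columns of $B$ belonging to $z_j$. We have $\|B_j\zeta\|+|X|=o(\rho^2)$. By Lemma 1(i), the frozen problem is feasible and stays so under small perturbations of its right-hand sides. Duality gives
$$-\Psi(\zeta)=\min_{Y\times\mathbb R_+}\big(G(y,\mu)-\mu X-y_I\cdot B_j\zeta\big).\tag{22}$$
The minimizer is unique by Lemma 1(ii). So $\Psi$ is differentiable, with $\nabla\Psi(\zeta)=B_j^Ty_I+(\mu,0)$.

*Location of the multiplier.* A feasible $z$ has $\|z\|_1\le Cn$ and $Bz=0$. By (E1) and (E3),
$$\|z_S\|_1\le\sqrt{2|S|}\,\|z\|\le Cn\sqrt{|S|\log n/m}\le n^{1-c}.$$
For $k\notin S\cup\{j\}$ we have $-f_{0k}X_k-2d_{0k}x_k\le\mu_0X_k+d_{0k}^2/(f_{0k}+\mu_0)$, and the denominator is at least $c\mu_0$. Summing, and using (E3) and (E2) with $y=(1,0,\dots,0)$, gives
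$$-\Psi(\zeta)\le(2+o(1))\,n/\mu_0.$$
On the other hand, $\mu\ge\kappa_0\|y\|$, so (22) and (E2) give
$$-\Psi(\zeta)\ge(1-o(1))\frac n{\mu_0}\Big(\frac\mu{\mu_0}+\frac{\mu_0}\mu\|y\|^2\Big).$$
Since $\|y\|^2=1+\|\bar y\|^2$, the two bounds force
$$\mu=(1+o(1))\mu_0,\qquad\|\bar y\|=o(1).\tag{23}$$
At $\zeta=0$, the multiplier is independent of $(f_j,d_j)$. So $\|B_j^Ty_I\|\le C\sqrt{\log n}\|\bar y\|$ with probability $1-O(n^{-2})$, which proves the claim about $\nabla\Psi(0)$.

*Smoothness.* Put $\Delta:=\delta\nabla\Psi\cdot\delta\zeta$. This is the sum of the suboptimality of $(y',\mu')$ in (22) at $\zeta$ and that of $(y,\mu)$ at $\zeta'$. By (8) and (23), $\Delta\ge cn\|v\|^2/\mu_0^3$.

The vector $\|y\|\|y'\|v=\mu\,\delta y-\delta\mu\,y$ has $0$th coordinate $-\delta\mu$. Hence $|\delta\mu|+\mu_0\|\delta y\|\le C\|v\|$, and
$$\|\delta\nabla\Psi\|^2\le Cm\|v\|^2/\mu_0^2\le C\Lambda\Delta.$$
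This gives the second inequality of (21), and also $\Delta\le C\Lambda\|\delta\zeta\|^2$.

*Strong convexity.* We have $B\,\delta z=0$, and $\sum_k\delta X_k=0$ because $\mu,\mu'>0$. Using (5) for both solutions,
$$\Delta=-\sum_{k\ne j}\big(\delta s_k\,\delta X_k+2(d_k\cdot\delta y)\,\delta x_k\big)\ge\sum_{k\ne j}(s_k+s_k')(\delta x_k)^2.\tag{24}$$
Let $J$ consist of $j$, the set $S$, and all $k$ for which one of $|\bar f_k\cdot\bar y|$, $|\bar d_k\cdot\bar y|$, $|\bar f_k\cdot\bar y'|$, $|\bar d_k\cdot\bar y'|$ exceeds $(\mu_0-\mu_1)/2$. By (23) and the last part of (E1), any $r\le m/\log n$ columns with such large inner products satisfy $r\log n=o(m)$. Hence $|J|=o(m/\log n)$.

For $k\notin J$ we have $s_k,s_k'\ge c\mu_0$. By (5), such $k$ is loose in neither solution and $|x_k|,|x_k'|\le C$, so $|\delta X_k|\le C|\delta x_k|$. Thus (24) gives $\|\delta z_{J^c}\|^2\le C\Delta/\mu_0$. By (E1),
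$$c\sqrt m\|\delta z_J\|\le\|B\,\delta z_J\|=\|B\,\delta z_{J^c}\|\le C\sqrt n\|\delta z_{J^c}\|.$$
Therefore $\|\delta\zeta\|^2\le\|\delta z\|^2\le C\Delta/\Lambda\le C\|\delta\zeta\|^2$, which proves the rest of (21). $\square$

### 4.2 Resampling one coefficient

Let $L$ be a large constant and then let $\eta>0$ be small. Put
$$R:=L\eta\mu_0,\qquad X_*:=\eta n/m,$$
so that $\Lambda X_*=\eta\mu_0$. Call $j$ a *candidate* if

- $-(1+2\eta)\mu_0\le f_{0j}\le-(1+\eta)\mu_0$ and $|d_{0j}|\le R$;
- condition (3) persists when $d_{0j}$ is replaced by any $\xi\in[-R,R]$.

Call an index $k$ *deep* if $X_k\ge c_1X_*$ and $x_k^2\le c_1X_*/4$, where the constant $c_1$ is chosen in the next proof.

**Lemma 6.** *With high probability, there are at least $n^{1-\alpha\sec^2\theta-O(\eta)}$ candidates, and each candidate $j$ has the following properties. For each $\xi\in[-R,R]$, problem (19) with $d_{0j}$ replaced by $\xi$ has a unique solution $z(\xi)$, and:*

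*(i) the set of $\xi$ for which $j$ is deep in $z(\xi)$ has measure at least $\sqrt{m/n}$;*

*(ii) if some $z(\xi)$ is tight, then every $z(\xi')$ has at most $C_1$ deep indices, for a constant $C_1$.*

*Proof.* Suppose the first condition for a candidate holds and $\|\bar f_j\|^2,\|\bar d_j\|^2\ge(1-\eta)m$. By the inequality $\sqrt{(1+s)(1+s')}\le1+(s+s')/2$, the second condition follows from
$$|\cos\angle(\bar f_j,\bar d_j)|\ge\Big(1+(1+C\eta)\frac{\mu_0^2}{2m}\Big)\sin\theta.$$
For an unconditioned Gaussian pair, these requirements on the $0$th coordinates, the lengths and the angle are independent. The first two hold with probability at least $n^{-\alpha-O(\eta)}$. By (4), the probability of the third, divided by that of (3), is at least $n^{-\alpha\tan^2\theta-O(\eta)}$. The number of candidates is binomial, so the count follows.

Let $j$ be a candidate. Let $\zeta=(X,x)$ minimize $\Psi(\zeta)+f_{0j}X+2\xi x$ subject to $X\ge x^2$ and $\|\zeta\|\le n/m$. Comparison with $\zeta=0$, using Lemma 5, gives
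$$c\Lambda X^2\le3\eta\mu_0X+3R\sqrt X.$$
Hence $X\le CX_*$ for large $n$, with $C$ independent of $\eta$ and $L$. For small $\eta$ the disc constraint is therefore inactive. By convexity and (21), $z(\xi)$ is unique and has $j$th block $\zeta$. The optimality conditions are
$$s:=f_{0j}+\partial_X\Psi(\zeta)\ge0,\qquad2sx=-2\xi-\partial_x\Psi(\zeta),\qquad s(X-x^2)=0.\tag{25}$$
The first, with Lemma 5, gives $C\Lambda\|\zeta\|\ge\eta\mu_0/2$. Hence $X\ge c_1X_*$ for a constant $c_1>0$. Also $|\partial_x\Psi(\zeta)|\le C\eta\mu_0\le R$, once $L$ is large enough.

(i) By (25), $x=\mp\sqrt X$ at $\xi=\pm R$. By strong convexity, $x$ is a $(C/\Lambda)$-Lipschitz function of $\xi$. So $|x|\le\frac12\sqrt{c_1X_*}$ on a set of measure at least $c\Lambda\sqrt{X_*}$, which exceeds $\sqrt{m/n}$ for large $n$.

(ii) By (25), $0\le s\le2R/\sqrt X\le C\Lambda\sqrt{X_*}$. For two values of $\xi$ we have $\delta\partial_X\Psi=\delta s$ and $|\delta x|\le C\sqrt{X_*}$. Then (21) yields
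$$c\Lambda\|\delta\zeta\|^2\le\delta s\,\delta X+\delta\partial_x\Psi\,\delta x\le C\Lambda\sqrt{X_*}\,\|\delta\zeta\|,$$
and so $\|\delta z\|^2\le CX_*$. A deep block lies at distance at least $c\sqrt{X_*}$ from the parabola $X=x^2$. If $z$ is tight, $z'$ therefore has only boundedly many deep blocks. $\square$

*Proof of Theorem 1(b).* Let $\mathcal A_j$ be the event that, as $d_{0j}$ ranges over $[-R,R]$, condition (3) persists and the uniqueness statement and properties (i), (ii) of Lemma 6 hold. This event does not depend on $d_{0j}$.

Condition on all data except $d_{0j}$. On $\mathcal A_j$, the conditional law of $d_{0j}$ is the standard Gaussian law conditioned on a set containing $[-R,R]$. Its density on that interval is at least $\phi(R)$. So $d_{0j}$ falls in the set of Lemma 6(i) with conditional probability at least
$$q:=\phi(R)\sqrt{m/n}\ge n^{-(1-\beta)/2-O(\eta)}.$$
If some $z(\xi)$ is tight, then on this set $j$ is one of at most $C_1$ deep indices. Therefore
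$$q\operatorname{Prob}(\mathcal A_j,\ |d_{0j}|\le R,\ z^I\text{ tight})\le\operatorname{Prob}(j\text{ is one of at most }C_1\text{ deep indices of }z^I).$$

The right sides sum over $j$ to at most $C_1$. By Lemma 6, w.h.p. at least $n^{1-\alpha\sec^2\theta-O(\eta)}$ indices satisfy both $\mathcal A_j$ and $|d_{0j}|\le R$. Summing gives
$$\operatorname{Prob}(z^I\text{ is tight})\le o(1)+n^{\alpha\sec^2\theta-(1+\beta)/2+O(\eta)}.$$
For small $\eta$ the exponent is negative, by the choice of $\alpha$. Lemma 4 finishes the proof. $\square$

In the two remarks below, $m=\lfloor n^\beta\rfloor$ with any $\beta\in(0,1)$.

**Remark 1.** Isotropy cannot simply be dropped. Let $f_j$ be standard Gaussian, $\rho=1$, $b_i=\log n$ for all $i$, and
$$d_j=(0,\ 2\log n,\ -2\log n,\ f_{3j},\dots,f_{mj}).$$
With high probability (3) holds for every $j$; where it fails, put $d_j=f_j$ instead. Let $j$ minimize $f_{0j}$. With high probability, setting $X_j=1$ and all other variables to zero is feasible for (2), with value $f_{0j}<0$. In the unit ball only $x=\pm e_j$ attain this value, and each violates one of the first two constraints of (1). So $r^*>1$.

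**Remark 2.** In the accept–reject model, exactness can fail if $b>0$ and $\rho$ depend on the data. Let $j$ minimize $f_{0j}$. With high probability $f_{0j}<-1$, all other $f_{0k}$ exceed $f_{0j}+1/\log n$, and $0<|d_{0j}|\le2\sqrt{\log n}$. Let $I$ consist of the rows $i\ge1$ with
$$0<f_{ij}\le\log^{-2}n,\qquad-\operatorname{sign}(d_{0j})\,d_{ij}\ge1.$$
By (20) and the Vapnik–Chervonenkis inequality for planar parallelograms, $|I|\ge m/\log^3n$ w.h.p.

Take $y_0=1$, and let $\bar y$ be the positive multiple of the indicator of $I$ for which $d_j\cdot y=0$. Then $0<\bar f_j\cdot\bar y\le2\log^{-3/2}n$. A union bound over $j$ and $k$ gives $|\bar f_k\cdot\bar y|\le n^{-c}$ for all $k\ne j$ w.h.p. With $\mu:=-f_j\cdot y>0$, it follows that $s_k>0$ for $k\ne j$.

Define these $z_k$ by (5), put $x_j=0$, and take $X_j>0$ so large that $w_i(z)>0$ on $I$. Set $\rho^2=\sum_kX_k$, set $b_i=w_i(z)$ on $I$, and take $b_i>|w_i(z)|$ elsewhere. By complementary slackness, $z$ is the unique optimal solution of (2), and it is not tight.
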